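# Computing second-order stationary points of nonlinear semidefinite optimization problems without strict complementarity or nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known interior-point methods for nonlinear semidefinite optimization problems (NSDPs) need strict complementarity and a rank assumption to reach second-order stationary points (SOSPs). We present a method of centers with strictly feasible iterates that needs neither. Assume a strictly feasible starting point, an objective bounded below, and data with known derivative bounds and Lipschitz Hessians. The method then computes an $\varepsilon$-approximate SOSP in $O(1/\varepsilon)$ iterations. As $\varepsilon\to0$, every accumulation point of its outputs that satisfies the Mangasarian–Fromovitz constraint qualification meets the second-order necessary condition on the whole critical cone.

With $n$ variables and a constraint of order $m$, an iteration takes $(n+m)^{O(k+1)}\log(1/\varepsilon)$ real-number operations. Here $k$ counts, at a chosen numerical threshold, the dimensions in which nondegeneracy and strict complementarity fail. The cost is therefore polynomial for bounded $k$. Under the exponential time hypothesis, the exponent must grow linearly with $k$ in the Turing model. Even under nondegeneracy, a complementarity deficiency of rank $\rho$ forces worst-case time $2^{\rho^{2-o(1)}}$.

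## 1 Introduction

This paper concerns the possibly nonconvex NSDP

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad X(x)\succeq O. \tag{1}$$

The functions $f$ and $X$ are twice continuously differentiable. The values of $X$ lie in a space $\mathbb S$ of symmetric $m\times m$ matrices with a fixed block-diagonal pattern. One block gives the general NSDP, and blocks of order one give inequality-constrained nonlinear optimization problems (NLPs).

Under the Mangasarian–Fromovitz constraint qualification (MFCQ), a local minimizer is an SOSP: it satisfies a curvature inequality in every critical direction [7]. Arahata, Okuno and Takeda [3] gave the first interior-point method (IPM) for (1) that converges to such points, with a complexity bound for each barrier subproblem. Under the MFCQ and a constant rank assumption, their limit points satisfy the inequality on a *subspace* of the critical cone. The whole cone is covered if strict complementarity also holds.

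This restriction is typical. Gould and Toint [12] showed that local minimizers of barrier functions can converge to a point that is not an SOSP. The weak, subspace condition has since become the usual algorithmic target. Fukuda, Haeser and Mito [11] motivate it by the lack of algorithms known to achieve more.

Dense sampling of directions can give stronger limit properties, as in direct search [1], but without a useful bound on the work. No general polynomial bound is expected, because checking the full condition is NP-hard [18]. We ask how the cost of an SOSP depends on the *extent* to which the regularity assumptions fail.

### 1.1 Contributions

All upper bounds use Assumption 1 below.

1. *SOSPs under the MFCQ alone.* Every accumulation point of our method's outputs at which the MFCQ holds is an SOSP (Theorem 4.1).
2. *Polynomial complexity for bounded degeneracy.* The method needs $O(1/\varepsilon)$ iterations. The exponent in the cost of an iteration depends only on a numerical degeneracy index $k_\tau$ (Theorem 5.4). On a compact level set, $k_\tau$ is at most the exact index once the threshold $\tau$ is small (Proposition 5.5). The constant in our stationarity measure grows polynomially in $1/\tau$.
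3. *Lower bounds.* Under the exponential time hypothesis, the exponent cannot be sublinear in the index. The index charges $\rho(\rho+1)/2$ for a deficiency of rank $\rho$, and this cannot be lowered to $O(\rho^{2-\delta})$ for any $\delta>0$ (Theorem 6.1).

The main step is a reduction. Near an almost stationary point, the search for a better feasible point reduces, up to a cubic error, to a few quadratic equations with a few parameters.

### 1.2 Related works

**Weak second-order conditions.** Besides [3], barrier methods with complexity bounds were given by Hinder and Ye [15] for NLPs and by He and Lu [14] for affine conic constraints. Ding and Wright [10] showed that second-order points of a squared-variable formulation correspond to the weak condition for (1).

**Conditions on the whole critical cone.** The closest methods are compared below.

| Reference | Constraints | Work per iteration |
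|---|---|---|
| Mokhtari et al. [17] | convex set | oracle for approximate global quadratic minimization |
| Cartis et al. [9] | set with inexpensive constraints | global minimization of a Taylor model |
| Nouiehed and Razaviyayn [21] | linear inequalities | exponential in the number of constraints |
| This paper | nonlinear semidefinite | polynomial for bounded degeneracy |

To our knowledge, the last bound is new even for NLPs.

**Borrowed tools.** The outer scheme is Huard's method of centers with a first-order step of Pironneau–Polak type [23]. The cubic term follows Nesterov and Polyak [20]. Our elimination is a quantitative Lyapunov–Schmidt reduction with a second-order correction.

Systems with few quadratics were shown to be tractable by Barvinok [4] and by Grigoriev and Pasechnik [13]. Our appendix adapts the argument of [13] to allow parameters. The lower bounds use Behrend's sets [6] in the manner of Ruzsa and Szemerédi [24], and a splitting idea from [22]. Ahmadi and Zhang [2] proved the related fact that finding a local minimizer of a quadratic program is NP-hard.

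### 1.3 Notation and outline of the paper

The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrix values, and induced for linear and bilinear maps. Put $\mathbb E=\mathbb R\oplus\mathbb S$. For feasible $x$, define

$$Y_x(y)=\operatorname{diag}\bigl(f(x)-f(y),\,X(y)\bigr)\in\mathbb E .$$

Thus $Y_x(y)\succ O$ means that $y$ is strictly feasible and better than $x$. When $x$ is clear, we write $Y=Y_x(x)$ and $A=Y_x'(x)$, with adjoint $A^*$. The notation $\mathbb E_{\mathcal I}$ denotes the space of principal submatrices indexed by $\mathcal I$.

Upper bounds count real arithmetic operations, comparisons and extractions of real roots of univariate polynomials. In particular, eigenvalue decompositions are exact. Lower bounds concern Turing machines.

Section 2 gives the optimality conditions and Section 3 the method. Sections 4 and 5 prove convergence and complexity, and Section 6 proves the lower bounds. Section 7 adds the new step to a log-barrier IPM, and Section 8 concludes.

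### 1.4 Assumptions on the objective and constraint

**Assumption 1.** A point $x^1$ with $X(x^1)\succ O$ is given. For
$$\mathcal F=\{x: X(x)\succeq O,\ f(x)\le f(x^1)\},$$
the gap $\Delta=f(x^1)-\inf_{\mathcal F}f$ is finite. A number $L\ge1$ is known such that, for every $x\in\mathcal F$:

- $X(x)\preceq LI$;
- on the ball $\|y-x\|\le1$, the derivatives $Y_x'$ and $Y_x''$ have norm at most $L$, and $Y_x''$ is $L$-Lipschitz.

## 2 Optimality conditions for NSDPs

Let $\mathcal Z=\{Z\in\mathbb E: Z\succeq O,\ \operatorname{tr}Z=1\}$, and write $Z=\operatorname{diag}(z_0,\Omega)$.

A feasible $x$ and a matrix $Z\in\mathcal Z$ form a *Fritz John (FJ) pair* if $\langle Y,Z\rangle=0$ and $A^*Z=0$. If $z_0>0$, then $x$ is a Karush–Kuhn–Tucker (KKT) point with multiplier $\Omega/z_0$.

The *MFCQ* holds at $x$ if $X(x)+X'(x)h\succ O$ for some $h$. It forces $z_0>0$, since otherwise $\Omega\ne O$ would be orthogonal to this positive definite matrix.

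**Definition 2.1 (SOSP).** Let $x$ be a KKT point, and let the columns of $U$ span $\operatorname{Ker}X(x)$. The critical cone is
$$C(x)=\{d:\nabla f(x)^\top d=0,\ U^\top (X'(x)d)U\succeq O\}.$$
The point $x$ is an *SOSP* if, for every $d\in C(x)$,

$$\sup_\Lambda\Bigl\{\nabla^2f(x)[d,d]-\langle\Lambda,X''(x)[d,d]\rangle+2\bigl\langle\Lambda,(X'(x)d)X(x)^\dagger(X'(x)d)\bigr\rangle\Bigr\}\ge0. \tag{2}$$

The supremum is over all multipliers, and the last summand is the sigma term.

We use the following result [7, Theorem 5.88]: *a local minimizer of an NSDP with $C^2$ data that satisfies the MFCQ is an SOSP.* Its multiplier set is compact, so the supremum is attained.

**Example 2.2.** This is a matrix version of the phenomenon in [12]. Minimize
$$f(W)=\tfrac13(\operatorname{tr}W)^2-\tfrac12\|W\|^2$$
over $3\times3$ matrices $W\succeq O$. At $W=\sqrt\mu I$, the function $f-\mu\log\det$ has zero gradient and Hessian $H\mapsto\frac23(\operatorname{tr}H)^2\ge0$. These points tend to $O$, which is not an SOSP because $f(e_1e_1^\top)=-1/6$.

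**Definition 2.3 (degeneracy index).** For an FJ pair, put $k(x,Z)=\kappa+b$, where

$$\kappa=\dim\{W\in\mathbb E: YW=O,\ A^*W=0\},\qquad b=\dim\{W\in\mathbb E: YW=ZW=O\}.$$

Suppose $z_0>0$. Then
$$\kappa-1=\dim\{W\in\mathbb S:X(x)W=O,\ X'(x)^*W=0\},$$
which is zero exactly under nondegeneracy. Also $b=\sum_i\rho_i(\rho_i+1)/2$, where $\rho_i$ is the corank of the $i$-th block of $X(x)+\Omega$. So $k=1$ means nondegeneracy together with strict complementarity.

A standard transversality argument shows that the index is small in typical families, whatever their size.

**Proposition 2.4.** *Let $f_\theta(x)$ and $X_\theta(x)$ be $C^\infty$ in $(\theta,x)\in\mathbb R^p\times\mathbb R^n$. For almost every $(a,B)\in\mathbb R^n\times\mathbb S$, the following holds for all $\theta$. Every FJ pair with $z_0>0$ of the problem with data $f_\theta(x)-a^\top x$ and $X_\theta(x)+B$ has $k\le2p+1$.*

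*Proof.* For almost every $B$, the map $(\theta,x)\mapsto X_\theta(x)+B$ is transversal to every manifold of matrices with fixed block ranks. The normal space of such a manifold at $S$ is $\{W:SW=O\}$. A normal $W$ with $X_\theta'(x)^*W=0$ is therefore determined by the $p$ numbers $\langle W,\partial X_\theta/\partial\theta_i\rangle$. Hence $\kappa\le p+1$.

A complementary pair $S,\Lambda\succeq O$ is determined by $S-\Lambda$. The pairs with a given value of $b$ thus form finitely many manifolds of dimension $\dim\mathbb S-b$. If $b>p$, the image of
$$(\theta,x,S,\Lambda)\mapsto\bigl(\nabla f_\theta(x)-X_\theta'(x)^*\Lambda,\ S-X_\theta(x)\bigr)$$
has measure zero. ∎

## 3 Proposed method

**Definition 3.1.** A feasible point $x$ is an *$(\varepsilon,M)$-SOSP* if

$$\lambda_{\min}(Y_x(y))\le\varepsilon+M\|y-x\|^3\qquad\text{whenever }\|y-x\|\le1. \tag{3}$$

This condition tests every direction at every scale up to one, and it is preserved under limits.

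Fix a threshold $\tau\in(0,1]$ and set

$$c=10L^3/\tau^2,\qquad K=125c^3,\qquad M=8KL. \tag{4}$$

### 3.1 Decreasing-Centers

**Algorithm 1 (Decreasing-Centers).** For $j=1,2,\dots$, put $\varepsilon_j=2^{-j}K^{-2}$. Let $x^{j+1}$ be the output of Fixed-Centers$(\varepsilon_j)$ started at $x^j$.

### 3.2 Fixed-Centers

At a point $x\in\mathcal F$, define

$$\ell(d)=\lambda_{\min}(Y+Ad)-L\|d\|^2,\qquad \operatorname{res}(x,Z)=\langle Y,Z\rangle+\frac{\|A^*Z\|^2}{4L}.$$

The minimax theorem gives $\max_d\ell(d)=\min_{Z\in\mathcal Z}\operatorname{res}(x,Z)$.

**Algorithm 2 (Fixed-Centers$(\varepsilon)$, for $0<\varepsilon\le K^{-2}$).** Repeat the following iteration.

1. Compute $d$ and $Z\in\mathcal Z$ with $\operatorname{res}(x,Z)-\ell(d)\le\varepsilon/2$. If $\ell(d)\ge\varepsilon/2$, replace $x$ by $x+d$ and start the next iteration.
2. Otherwise, put $r_0=(\varepsilon/K)^{1/3}$. Call Search$(r)$ for $r=r_0,2r_0,4r_0,\dots$ while $r\le1/K$. If a call returns $d$, replace $x$ by $x+d$ and start the next iteration.
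3. If every call fails, output $x$.

Whenever Step 2 is reached, $\operatorname{res}(x,Z)\le\varepsilon$.

To define Search, we make two orthogonal changes of basis within the blocks.

- Diagonalize $Y$. Let $\mathcal P$ index the eigenvalues that are at least $\tau$, and let $\mathcal N$ index the rest.
- Diagonalize $Z_{\mathcal{NN}}$. Split $\mathcal N=\alpha\cup\beta$, where $\alpha$ indexes the eigenvalues that are at least $\tau$.

Define maps into $\mathbb E_{\mathcal N}$ by

$$Gd=(Ad)_{\mathcal{NN}},\qquad B(d)=\tfrac12\bigl(Y_x''(x)[d,d]\bigr)_{\mathcal{NN}}-(Ad)_{\mathcal{NP}}Y_{\mathcal{PP}}^{-1}(Ad)_{\mathcal{PN}},$$

$$Q(d)=Y_{\mathcal{NN}}+Gd+B(d).$$

The second part of $B$ carries the sigma term. Terms with an empty index set are omitted.

Let $V\subseteq\mathbb E_{\mathcal N}$ be spanned by the eigenvectors of $GG^*$ with eigenvalues below $\tau^2$. Let $\Pi$ be the orthogonal projection onto $V$. The truncated pseudoinverse $G^+$ satisfies
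$$GG^+=I-\Pi,\qquad\|G^+\|\le1/\tau.$$

The *numerical degeneracy* of $(x,Z)$ is $\dim V+\dim\mathbb E_\beta$. We write $k_\tau$ for its maximum over all $x\in\mathcal F$ and $Z\in\mathcal Z$ with $\operatorname{res}(x,Z)\le\tau$. The algorithm does not need to know $k_\tau$.

For $S\in\mathbb E_{\mathcal N}$, let $\widehat S$ be $S$ with its $\alpha\alpha$-block set to zero.

**Search$(r)$.** Put $t=Kr^3$. Consider the following system in $v\in\mathbb R^n$ and $O\preceq S\in\mathbb E_{\mathcal N}$, where $E=Q(v)-tI-S$:

$$\|v\|\le r,\qquad \operatorname{tr}S_{\alpha\alpha}\le cr^2,\qquad \|Y_{\mathcal{NN}}-tI+Gv-\widehat S\|\le3cr^2,\qquad \|\Pi E\|\le cr^3. \tag{5}$$

Apply the solver of Lemma 5.3. It either finds a pair satisfying (5) with doubled right-hand sides, or correctly reports that (5) has no solution. In the first case, return $d=v-G^+E$. In the second case, fail.

## 4 Convergence to SOSPs

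Theorem 5.4 will show that $x^{j+1}$ is an $(\varepsilon_j,M)$-SOSP. The next theorem uses only this property.

**Theorem 4.1.** *Suppose Assumption 1 holds. Every accumulation point $\bar x$ of the sequence $\{x^j\}$ of Algorithm 1 is an FJ point. If the MFCQ holds at $\bar x$, then $\bar x$ is an SOSP.*

*Proof.* The point $\bar x$ is feasible. Passing to the limit in (3) gives
$$\lambda_{\min}(Y_{\bar x}(y))\le M\|y-\bar x\|^3\qquad(\|y-\bar x\|<1).$$
Hence $(\bar x,0)$ is a local minimizer of

$$\min_{y,s}\ s\quad\text{subject to}\quad Y_{\bar x}(y)+\bigl(s-M\|y-\bar x\|^3\bigr)I\succeq O .$$

This problem satisfies the MFCQ, since $s$ can be increased. Its data are $C^2$, and the cubic term has zero gradient and Hessian at $\bar x$. Its multipliers are exactly the matrices $Z$ that form FJ pairs with $\bar x$. This proves the first assertion.

Now let the MFCQ hold for (1) at $\bar x$, and take $d\in C(\bar x)$. Then $(d,0)$ is critical for the auxiliary problem. By the result quoted after (2), some FJ multiplier $\operatorname{diag}(z_0,\Omega)$ satisfies

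$$z_0\nabla^2f[d,d]-\langle\Omega,X''[d,d]\rangle+2\langle\Omega,(X'd)X^\dagger(X'd)\rangle\ge0$$

at $\bar x$. Dividing by $z_0>0$ gives (2). ∎

## 5 Worst-case complexity

Throughout this section, Assumption 1 holds and $x\in\mathcal F$. From (4) we have $1/\tau\le c$ and

$$\|B(d)\|\le c\|d\|^2,\qquad\|B(d)-B(v)\|\le c\|d-v\|\,(\|d\|+\|v\|). \tag{6}$$

Suppose $\operatorname{res}(x,Z)\le\varepsilon$ and $\|d\|\le1$. Taylor's theorem and $\|Z\|\le1$ give

$$\langle Z,Y_x(x+d)\rangle\le\langle Y,Z\rangle+\|A^*Z\|\|d\|+\tfrac L2\|d\|^2\le\varepsilon+2L\|d\|^2. \tag{7}$$

**Lemma 5.1 (Schur complement).** *Let $0\le t\le s\le1/c$ and $\|d\|\le s$. The $\mathcal{PP}$-block of $Y_x(x+d)-tI$ is positive definite, and its Schur complement $\Xi_t(d)$ satisfies*
$$\|\Xi_t(d)+tI-Q(d)\|\le cs^3 .$$

*Proof.* Call this block $D$. In the spectral norm it differs from $Y_{\mathcal{PP}}$ by at most $2Ls\le\tau/2$. Hence $D\succeq(\tau/2)I$, and $D^{-1}-Y_{\mathcal{PP}}^{-1}$ has spectral norm at most $4Ls/\tau^2$.

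Put $C=Y_x(x+d)_{\mathcal{PN}}$ and $C_0=(Ad)_{\mathcal{PN}}$. Since $Y_{\mathcal{PN}}=O$, both have norm at most $Ls$, and $\|C-C_0\|\le Ls^2/2$. Therefore
$$\|C^\top D^{-1}C-C_0^\top Y_{\mathcal{PP}}^{-1}C_0\|\le(2L^2/\tau+4L^3/\tau^2)s^3.$$
The Taylor remainder in the $\mathcal{NN}$-block adds at most $Ls^3/6$. ∎

The next lemma shows that (5) captures second-order descent in both directions.

**Lemma 5.2 (descent lemma).** *Consider a call to Search$(r)$ in Algorithm 2, with $t=Kr^3$.*

1. *If some $d$ with $\|d\|\le r$ satisfies $Y_x(x+d)\succeq tI$, then (5) has a solution.*
2. *If the call returns $d$, then $Y_x(x+d)\succeq(t/2)I$.*

*Proof.* The range of the radii gives $\varepsilon\le t\le r^2$ and $r\le1/K$.

(1) Take $v=d$ and $S=\Xi_t(d)\succeq O$. Lemma 5.1 gives $\|E\|\le cr^3$, which implies the fourth inequality in (5).

By the definition of the Schur complement, $Y_x(x+d)\succeq\operatorname{diag}(O,S)$. With (7), this gives
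$$\tau\operatorname{tr}S_{\alpha\alpha}\le\langle Z_{\mathcal{NN}},S\rangle\le\langle Z,Y_x(x+d)\rangle\le3Lr^2 .$$
The second inequality follows. For the third, use the identity

$$Y_{\mathcal{NN}}-tI+Gv-\widehat S=E-B(v)+(S-\widehat S). \tag{8}$$

Each term on the right has norm at most $cr^2$, because $\|S-\widehat S\|\le\operatorname{tr}S_{\alpha\alpha}$.

(2) The doubled inequalities, (6) and (8) give
$$\|E\|\le6cr^2+4cr^2+2cr^2=12cr^2.$$
Thus $\|d-v\|\le12c^2r^2\le r$, and $\|d\|\le3r$. Since $GG^+=I-\Pi$,
$$Q(d)-tI-S=\Pi E+B(d)-B(v).$$
The right-hand side has norm at most $2cr^3+60c^3r^3$. Lemma 5.1 with $s=3r$ now yields
$$\Xi_{t/2}(d)\succeq S+\bigl(t/2-29cr^3-60c^3r^3\bigr)I\succeq O,$$
because $c\ge10$ and $t=125c^3r^3$. This is equivalent to the assertion. ∎

System (5) still contains a semidefinite constraint of large order. However, $S_{\alpha\alpha}$ enters it only through $\dim V+1$ linear functionals, and this is what makes it tractable.

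**Lemma 5.3 (cost of Search).** *Let $k=\dim V+\dim\mathbb E_\beta$. With $(n+m)^{O(k+1)}$ operations, one can either solve (5) with doubled right-hand sides or certify that (5) has no solution.*

*Proof.* The positive semidefinite matrices in $\mathbb E_{\mathcal N}$ are exactly those of the form
$$S_{\beta\beta}=T^2,\qquad S_{\alpha\beta}=FT,\qquad S_{\alpha\alpha}=FF^\top+RR^\top,$$
where $T\in\mathbb E_\beta$ and $F,R$ respect the block pattern. Introduce $\xi\in V$ and scalars $s_1,\dots,s_4$. Then (5) becomes

$$\begin{gathered}
\|v\|^2+s_1^2=r^2,\qquad \|F\|^2+\|R\|^2+s_2^2=cr^2,\\
\|Y_{\mathcal{NN}}-tI+Gv-\widehat S\|^2+s_3^2=9c^2r^4,\qquad \|\xi\|^2+s_4^2=c^2r^6,\qquad \Pi E=\xi .
\end{gathered}$$

In an orthonormal basis of $V$, these are $\dim V+4$ equations. For fixed $T$, the matrix $\widehat S$ is affine in $F$. So each equation has degree at most four in $T$ and at most two in the remaining variables.

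Apply Lemma A.1 with tolerance $\eta=r^6$. A point whose residual vector has norm at most $r^6$ satisfies the doubled inequalities, and its matrix $S$ is positive semidefinite by construction. ∎

**Theorem 5.4 (complexity).** *Suppose Assumption 1 holds. Let $\tau\in(0,1]$ and $0<\varepsilon\le K^{-2}$. Started at a strictly feasible point of $\mathcal F$, Algorithm 2 keeps its iterates strictly feasible and outputs an $(\varepsilon,M)$-SOSP within $2\Delta/\varepsilon+1$ iterations. Each iteration uses one evaluation of $f$, $X$ and their first two derivatives, and*
$$(n+m)^{O(k_\tau+1)}\log(1/\varepsilon)$$
*operations. The constant in the exponent is absolute.*

*Proof.* The first diagonal entry of $Y$ is zero, so $\ell(d)\le L\|d\|-L\|d\|^2$. A step accepted in Step 1 therefore has $\|d\|<1$, and Taylor's theorem gives
$$\lambda_{\min}(Y_x(x+d))\ge\ell(d)\ge\varepsilon/2.$$
By Lemma 5.2(2), a step accepted in Step 2 also has $Y_x(x+d)\succeq(\varepsilon/2)I$. Thus every step lowers $f$ by at least $\varepsilon/2$ and ends at a strictly feasible point. This proves the iteration bound.

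At the output $x$, every call to Search has failed. By Lemma 5.2(1), each tested radius $r$ satisfies
$$\lambda_{\min}(Y_x(x+d))<Kr^3\qquad(\|d\|\le r).$$
We verify (3) in three cases.

- If $\|d\|\le r_0$, the bound is $Kr_0^3=\varepsilon$.
- If $r_0<\|d\|\le1/(2K)$, some tested radius lies in $[\|d\|,2\|d\|]$. The bound is then at most $8K\|d\|^3$.
- If $1/(2K)<\|d\|\le1$, then (7) gives $\lambda_{\min}(Y_x(x+d))\le\varepsilon+4KL\|d\|^3$.

It remains to count operations. Step 1 is a convex conic program with explicit interior primal and dual points. Path following [19] solves it to the required gap in $(n+m)^{O(1)}\log(L/\varepsilon)$ operations, and $L\le1/\varepsilon$. Step 2 makes $O(\log(1/\varepsilon))$ calls. In each call $\operatorname{res}(x,Z)\le\varepsilon\le\tau$, so Lemma 5.3 applies with $k\le k_\tau$. ∎

**Proposition 5.5.** *Suppose in addition that $\mathcal F$ is compact. Let $k^*$ be the largest index of an FJ pair with $x\in\mathcal F$. There is $\tau_0>0$, depending on the problem, such that $k_\tau\le k^*$ for all $\tau\le\tau_0$. For such $\tau$, Algorithm 2 uses*
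$$(n+m)^{O(k^*)}\,(1+\Delta/\varepsilon)\log(1/\varepsilon)$$
*operations in total.*

*Proof.* Suppose no such $\tau_0$ exists. Then there are $\tau_i\to0$ and pairs $(x_i,Z_i)$ with $\operatorname{res}(x_i,Z_i)\le\tau_i$ whose numerical degeneracy exceeds $k^*$.

Embed $V_i$ and $\mathbb E_{\beta_i}$ in $\mathbb E$ by padding with zeros and undoing the changes of basis. Along a subsequence, these subspaces have constant dimensions and converge, and $(x_i,Z_i)$ tends to an FJ pair $(x,Z)$.

A unit $W\in V_i$ satisfies $\|Y_iW\|\le\tau_i$ and $\|A_i^*W\|\le\tau_i$. A unit $W\in\mathbb E_{\beta_i}$ satisfies $\|Y_iW\|\le\tau_i$ and $\operatorname{tr}(WZ_iW)\le\tau_i$. The two limit subspaces therefore lie in the two spaces of Definition 2.3. Hence $k(x,Z)>k^*$, a contradiction. The operation count follows from Theorem 5.4 and $k^*\ge1$. ∎

**Remark 5.6.** The tolerance $\varepsilon$ is measured in function values. To compare it with a gradient tolerance, take the trivial constraint $X\equiv L$. From an $(\varepsilon,M)$-SOSP, a cubic Newton step $d$ with parameter $24M$ lowers $f$ by at least $2M\|d\|^3$ [20]. Then (3) gives $\|d\|^3\le\varepsilon/M$, so the new gradient has norm $O(\varepsilon^{2/3})$. Our iteration bound thus corresponds to the rate $O(\varepsilon_g^{-3/2})$, which is optimal for unconstrained problems [8].

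## 6 Lower bounds

We use the following problem, called *exact satisfiability*. It has $\nu$ variables in $\{0,1\}$ and at most $\nu$ equations, each saying that a sum of at most three distinct variables equals one.

The exponential time hypothesis (ETH) implies that, for some $c_0>0$, this problem cannot be decided in time $O(2^{c_0\nu})$. This follows from the sparsification lemma [16] and the standard linear-size reduction from 3-SAT.

In this section, a *solver* receives rational quadratic data, $x^1$ and $L$ as in Assumption 1, and $\varepsilon$. It returns an $(\varepsilon,M)$-SOSP, with $M$ given by (4) for $\tau=1$. Let $\Theta$ be the input length plus $L+1/\varepsilon$.

**Theorem 6.1.** *Assume the ETH.*

1. *There is $a>0$ with the following property for every sufficiently large fixed $m$. No solver runs in time $O(\Theta^{am})$ on problems with a linear objective and at most $m$ scalar quadratic constraints that satisfy the MFCQ everywhere.*
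2. *For no $\delta>0$ does a solver run in time $\Theta^{O(\rho^{2-\delta})}$ on the problems*
$$\min\ q(W)\quad\text{subject to}\quad W\succeq O,\quad\operatorname{tr}W\le1, \tag{9}$$
*where $W$ has order $\rho$ and $q$ is a quadratic form.*

In part 1 we have $k_\tau\le2m+2$ for every $\tau$, so the exponent must be linear in the index. In part 2 we have $k_\tau\le\rho(\rho+1)+4$, and every feasible point is nondegenerate. The difficulty there comes from the origin, where strict complementarity fails by rank $\rho$.

*Proof.* Call an instance of exact satisfiability *positive* if it has a solution and *negative* otherwise. Both reductions produce problems with the following two properties, for a computable $\Gamma\ge2$.

- **(a)** For every feasible $y'$ and $0<\theta\le1/\Gamma$, some $y$ satisfies $\|y-y'\|\le\Gamma\theta$, $f(y)\le f(y')+\Gamma\theta$ and $X(y)\succeq\theta I$.
- **(b)** Let $0<s\le1/\Gamma$ and let $x$ be feasible. Suppose the instance is negative and $\|x\|\ge s$, or it is positive and $\|x\|<s$. Then some feasible $y'$ satisfies $\|y'-x\|\le\Gamma s$ and $f(y')\le f(x)-s^2/\Gamma$.

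Put
$$s=\frac1{64M\Gamma^5},\qquad\theta=\frac{s^2}{2\Gamma^2},\qquad\varepsilon=\frac\theta4.$$
For $x$ as in (b), property (a) gives $y$ with $\|y-x\|\le2\Gamma s\le1$ and
$$\lambda_{\min}(Y_x(y))\ge\theta>\varepsilon+M(2\Gamma s)^3 .$$
Such an $x$ is not an $(\varepsilon,M)$-SOSP. Consequently, the output of a solver has norm at least $s$ exactly when the instance is positive.

*Proof of part 1.* Fix $g=\lfloor(m-1)/8\rfloor$. After padding, split both the variables and the equations into $g$ groups of size $h=\lceil\nu/g\rceil$. Put $H=2^h$, and number the assignments of each group of variables by $1,\dots,H$.

Write the left-hand sides of the $l$-th group of equations as the digits of a number in base four. No carries occur. Assignments $i(1),\dots,i(g)$ therefore solve the instance exactly when
$$\sum_{j=1}^g w_{l,j,i(j)}=w^*\qquad(l=1,\dots,g),$$
for computable integers $0\le w_{l,j,i},w^*<H^2$.

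In the variables $d=(z,(p_j),(u_{ji}))$, consider the $4g$ quadratic forms

$$\sum_iu_{ji}^2-z^2,\qquad\sum_i i\,u_{ji}^2-p_jz,\qquad\sum_i i^2u_{ji}^2-p_j^2,\qquad\sum_{j,i}w_{l,j,i}u_{ji}^2-w^*z^2 .$$

Call them $e_1,\dots,e_{4g}$. Put $\gamma=H^{-7}$ and
$$\varphi(d)=\max_l|e_l(d)|-\gamma\|d\|^2.$$
A solution of the instance gives a nonzero common zero of the forms, and hence a unit vector $d^*$ with $\varphi(d^*)=-\gamma$.

Conversely, suppose $\|d\|=1$ and $\varphi(d)<\gamma$, with $H$ large. The first and third families give $z^2\ge1/(4gH^2)$. Rescale to $z=1$. All forms are then at most $\eta=8gH^{-5}$ in absolute value, and $|p_j|\le2H$. Hence
$$\sum_i(i-p_j)^2u_{ji}^2\le(1+|p_j|)^2\eta\le9H^2\eta .$$
Let $i(j)$ be an index nearest to $p_j$. The other indices have total weight $\sum_{i\ne i(j)}u_{ji}^2\le36H^2\eta$, and $|u_{j,i(j)}^2-1|\le37H^2\eta$. It follows that
$$\Bigl|\sum_jw_{l,j,i(j)}-w^*\Bigr|\le\eta+73gH^4\eta<1,$$
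so the instance is positive. Negative instances thus satisfy $\varphi(d)\ge\gamma\|d\|^2$ for all $d$.

Now minimize $t$ over $x=(d,t)$ subject to
$$t\pm e_l(d)+\gamma\|d\|^2\ge0\quad(l\le4g),\qquad1-\|d\|^2\ge0,$$
starting at $(0,1)$. Replacing $d$ by $(1-\theta)d$ and increasing $t$ by $H^{O(1)}\theta$ proves (a). The same direction verifies the MFCQ. We check (b) in its two cases.

- In the positive case, $\|x\|<s$ implies $t\ge-\gamma s^2$. Take $y'=(2sd^*,-4\gamma s^2)$.
- In the negative case, $t\ge\frac\gamma2\min\{\|x\|,\|x\|^2\}\ge\frac\gamma2s\|x\|$. With $\sigma=s/\|x\|$, take $y'=((1-\sigma)d,(1-\sigma)^2t)$. This moves $x$ by at most $2s$ and lowers $t$ by at least $\gamma s^2/2$.

For large $H$, the numbers $\Gamma$ and $\Theta$ and the time of the reduction are at most $H^C$, with $C$ absolute. Since $m\le16g$, the supposed solver decides the instance in time $O(2^{C\nu/g}+2^{16Ca\nu})$. This contradicts the ETH when $a$ is small and $m$ is large.

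*Proof of part 2.* The task is to store $\rho^{2-o(1)}$ Boolean variables in one matrix of order $\rho$.

By Behrend's theorem [6], there is a set $J\subseteq\{1,\dots,p\}$ of size $p^{1-o(1)}$ with no nontrivial three-term arithmetic progression. Choose $p=\nu^{1/2+o(1)}$ with $p|J|\ge\nu$. Even exhaustive search finds $J$ in time $2^{o(\nu)}$. After padding, label the variables $\xi_{ij}$, where $1\le i\le p$ and $j\in J$.

Let $P(\xi)$ be the $p\times5p$ matrix with entry $\xi_{ij}$ at positions $(i,i+j)$ and $(i,2p+i+2j)$, and zeros elsewhere. Then

$$\bigl(P(\xi)^\top P(\xi)\bigr)_{i+j,\;2p+i+2j}=\xi_{ij}^2 . \tag{10}$$

Indeed, a row $i'$ contributes only if $i'+j'=i+j$ and $i'+2j''=i+2j$ for some $j',j''\in J$. These equations give $j+j'=2j''$, so $j'=j''=j$ and $i'=i$.

Put $\rho=6p$. For a symmetric matrix of order $\rho$, write
$$W=\begin{pmatrix}W_0&P\\P^\top&D\end{pmatrix},\qquad t=\frac{\operatorname{tr}W_0}{p},\qquad\xi_{ij}=P_{i,i+j},$$
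where $W_0$ has order $p$. Let $\mathcal R(W)$ be the vector of the following linear residuals:

- the entries of $W_0-tI$ and of $P-P(\xi)$;
- the numbers $D_{i+j,\,2p+i+2j}-\xi_{ij}$ and $\operatorname{tr}D-2\sum\xi_{ij}$;
- for each equation of the instance, its left-hand side minus $t$.

With $\gamma=p^{-8}$, define
$$q_0(W)=t\operatorname{tr}D-\|P\|^2,\qquad q(W)=q_0(W)+\gamma^{-1}\|\mathcal R(W)\|^2-\gamma(\operatorname{tr}W)^2 .$$

If $\xi$ solves the instance, then $q_0$ and $\mathcal R$ vanish at $[I\ \ P(\xi)]^\top[I\ \ P(\xi)]$, by (10). Scaling gives $W^*\succeq O$ with $\operatorname{tr}W^*=1$ and $q(W^*)=-\gamma$.

Conversely, suppose $W\succeq O$, $\operatorname{tr}W=1$ and $q(W)<\gamma$. Let $\eta$ be the largest absolute residual. Since $W_0\preceq(t+p\eta)I$,
$$\Psi=(t+p\eta)D-P^\top P\succeq O,\qquad0\le\operatorname{tr}\Psi\le q_0(W)+p\eta .$$
Thus $\eta^2/\gamma-p\eta<2\gamma$, which gives $\eta\le(p+2)\gamma$. Also $q_0(W)<2\gamma$, so every entry of $\Psi$ is $O(p^2\gamma)$.

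The entries of $W$ are at most one in absolute value. The entry of $\Psi$ at the position in (10) therefore yields
$$\xi_{ij}(t-\xi_{ij})=O(p^{-6}).$$
Each $\xi_{ij}$ is thus within $O(p^{-3})$ of $0$ or $t$. Moreover,
$$1=pt+\operatorname{tr}D\le3p^2t+O(1/p),$$
so $t\ge1/(4p^2)$ for large $p$. Rounding $\xi_{ij}/t$ to $\{0,1\}$ satisfies every equation up to $O(1/p)$, and hence exactly. Negative instances therefore satisfy $q(W)\ge\gamma(\operatorname{tr}W)^2\ge\gamma\|W\|^2$ for all $W\succeq O$.

For (a), take $y=(1-(\rho+1)\theta)y'+\theta I$. For (b), take $y'=(1-s/\|x\|)x$ in the negative case, which lowers $q$ by at least $\gamma s^2$. In the positive case, take $y'=s\sqrt{2L/\gamma}\,W^*$. Then $q(y')=-2Ls^2$, whereas $q(x)\ge-Ls^2$.

Starting at $I/(\rho+1)$, all of $L$, $\Gamma$ and $\Theta$ are polynomial in $p$. We may assume $\delta<1$. The supposed solver would decide the instance in time
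$$p^{O(p^{2-\delta})}=2^{o(\nu)},$$
contradicting the ETH. ∎

## 7 Extension to a log-barrier IPM

Search can also be appended to the primal IPM of [3, Section 6], which decreases $\psi_\mu=f-\mu\log\det X$. Assume the hypotheses of the complexity theorem in [3]. Assume also that the bounds in Assumption 1 hold on the whole feasible set, and define $k_\tau$ over that set. For $\varepsilon\le K^{-2}$, choose

$$\mu\le\frac{\varepsilon}{4m\log(2L/\varepsilon)},\qquad\varepsilon_g^2\le\frac\varepsilon2 .$$

When that IPM stops, $\|\nabla\psi_\mu\|\le2\varepsilon_g(1+\mu\operatorname{tr}X^{-1})$. The matrix
$$Z=\frac{\operatorname{diag}(1,\mu X^{-1})}{1+\mu\operatorname{tr}X^{-1}}$$
then satisfies $\operatorname{res}(x,Z)\le m\mu+\varepsilon_g^2/L\le\varepsilon$, so Step 2 of Algorithm 2 applies.

If Search returns a step, then $\psi_\mu$ falls by at least
$$\varepsilon/2-\mu m\log(2L/\varepsilon)\ge\varepsilon/4,$$
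and the IPM resumes. This happens at most $4(\psi_\mu(x^1)-\inf\psi_\mu)/\varepsilon$ times.

The final point passes the stopping test of [3] and is also an $(\varepsilon,M)$-SOSP. By the proof of Theorem 4.1, accumulation points as $\varepsilon\to0$ are SOSPs wherever the MFCQ holds.

## 8 Discussion and conclusion

SOSPs of NSDPs can be approximated with a worst-case guarantee without strict complementarity or nondegeneracy. The failure of these conditions enters the exponent of the cost, and under the ETH that dependence is essentially unavoidable.

The results have several limitations:

- The constants are large and the algebraic solver is a theoretical device. We make no claim of practical efficiency.
- The upper bounds use exact real operations, and we have not carried out a rounding analysis.
- The threshold $\tau_0$ acts as a condition number and is not computed.
- The constant rank assumption of [3] does not bound our index. On problems with many redundant constraints, our method still converges but need not have polynomial cost.

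A natural next question is whether nondegenerate problems admit iterations of cost $2^{O(\rho^2)}(n+m)^{O(1)}\log(1/\varepsilon)$.

## References

1. M. A. Abramson, C. Audet. Convergence of mesh adaptive direct search to second-order stationary points. *SIAM J. Optim.* 17 (2006).
2. A. A. Ahmadi, J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.* 195 (2022).
3. S. Arahata, T. Okuno, A. Takeda. Complexity analysis of interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems. arXiv:2103.14320.
4. A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.* 10 (1993).
5. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
6. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32 (1946).
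7. J. F. Bonnans, A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
8. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).
9. C. Cartis, N. I. M. Gould, Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. *SIAM J. Optim.* 30 (2020).
10. L. Ding, S. J. Wright. On squared-variable formulations for nonlinear semidefinite programming. arXiv:2502.02099.
11. E. H. Fukuda, G. Haeser, L. M. Mito. On the weak second-order optimality condition for nonlinear semidefinite and second-order cone programming. arXiv:2208.03076.
12. N. I. M. Gould, Ph. L. Toint. A note on the convergence of barrier algorithms to second-order necessary points. *Math. Program.* 85 (1999).
13. D. Grigoriev, D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity* 14 (2005).
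14. C. He, Z. Lu. A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees. arXiv:2207.05697.
15. O. Hinder, Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404.
16. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63 (2001).
17. A. Mokhtari, A. Ozdaglar, A. Jadbabaie. Escaping saddle points in constrained optimization. *NeurIPS* (2018).
18. K. G. Murty, S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.* 39 (1987).
19. Yu. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
20. Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108 (2006).
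21. M. Nouiehed, M. Razaviyayn. A trust region method for finding second-order stationarity in linearly constrained nonconvex optimization. *SIAM J. Optim.* 30 (2020).
22. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA* (2010).
23. O. Pironneau, E. Polak. On the rate of convergence of certain methods of centers. *Math. Program.* 2 (1972).
24. I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18 (1978).

## Appendix A. Few quadratic equations with few parameters

We use the following result [5, Chapter 13]. Given a bounded number of sign conditions on polynomials of degree at most $D\ge2$ in $w$ real variables, one can decide whether they have a common solution, and find one if so, with $D^{O(w)}$ operations.

**Lemma A.1.** *Let $q_1,\dots,q_p$ be real polynomials in $(T,z)\in\mathbb R^b\times\mathbb R^N$, of degree at most four in $T$ and at most two in $z$. Let $\eta>0$. There is an algorithm that uses $(N+2)^{O(p+b)}$ operations and either returns a point with $\sum_jq_j^2\le\eta^2$ or correctly reports that the $q_j$ have no common real zero.*

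*Proof.* Write
$$q_j=z^\top H_j(T)z+2g_j(T)^\top z+c_j(T),$$
with $H_j$ symmetric. Put $D_j=\operatorname{diag}(1^j,2^j,\dots,N^j)$ for $0\le j\le p$. For $s\in\mathbb R$ and $\lambda\in\mathbb R^p$, define

$$H=\sum_{j=1}^p\lambda_jH_j(T)+s\Bigl(D_0+\sum_{j=1}^p\lambda_jD_j\Bigr),\qquad g=\sum_{j=1}^p\lambda_jg_j(T).$$

*The algorithm.* For each $I\subseteq\{1,\dots,N\}$ with $|I|\le p$ and complement $J$, substitute
$$z_J=-H_{JJ}^{-1}(g_J+H_{JI}z_I).$$
By Cramer's rule, the requirements $\det H_{JJ}\ne0$ and $\sum_jq_j^2\le\eta^2$ become two sign conditions. They have degree $O(N)$ in the at most $2p+b+1$ variables $(s,\lambda,T,z_I)$.

Compute their coefficients by interpolation and apply the quoted result. Return any point found. If no set $I$ succeeds, report that there is no common zero. The cost is $(N+2)^{O(p+b)}$.

*Correctness.* Let $(T^*,z^*)$ be a common zero, and fix $T=T^*$. We must show that some $I$ succeeds.

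First we bound the corank of $H$. Consider the points $([s_0:s_1],[\lambda_0:\dots:\lambda_p])$ of $\mathbb P^1(\mathbb C)\times\mathbb P^p(\mathbb C)$ at which
$$s_0\sum_{j=1}^p\lambda_jH_j(T^*)+s_1\sum_{j=0}^p\lambda_jD_j$$
has corank greater than $p$. They form a Zariski closed set, so their projection to $\mathbb P^1(\mathbb C)$ is closed. The projection omits $[0:1]$, because a nonzero polynomial of degree at most $p$ vanishes at no more than $p$ of the integers $1,\dots,N$. It is therefore finite. For all sufficiently small $s>0$, the matrix $H$ thus has corank at most $p$ for every $\lambda$.

Next, let $z(s)$ minimize the coercive function
$$\Phi_s(z)=\sum_{j=1}^p\bigl(q_j(T^*,z)+s\,z^\top D_jz\bigr)^2+2s\|z\|^2 .$$
Since $\Phi_s(z(s))\le\Phi_s(z^*)=O(s)$, the points $z(s)$ stay bounded and $q_j(T^*,z(s))\to0$ as $s\downarrow0$. Fix $s$ so small that the corank bound holds and $\sum_jq_j(T^*,z(s))^2\le\eta^2$.

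Put $\lambda_j=q_j(T^*,z(s))+s\,z(s)^\top D_jz(s)$. The equation $\nabla\Phi_s=0$ then reads $Hz(s)+g=0$. A symmetric matrix of corank at most $p$ has a nonsingular principal submatrix $H_{JJ}$ that omits at most $p$ indices. The algorithm succeeds for the corresponding set $I$. ∎
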